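# THE SECOND-ORDER MINIMAX RISK FOR DISTRIBUTION FUNCTIONS UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the first two terms of the minimax Kolmogorov risk for estimating a distribution function with bounded density under $\varepsilon$-local differential privacy. For bounded $\varepsilon$ and $N=n\sinh^2(\varepsilon/2)\to\infty$, the risk is

$$\frac{\sqrt{\log N}}{2\pi\sqrt N}\Big\{\log N-\big(\tfrac32+\Lambda\big)\log\log N+O\big(\sqrt{\log\log N}\big)\Big\},$$

where $\Lambda\approx1.7$ is defined by an eigenvalue problem on the half-line. A noninteractive unary encoding on randomly shifted grids attains both terms. It assigns slightly more users to fine scales than to coarse ones, which improves on the classical Bramson correction for the maximum of a log-correlated field. The lower bound covers arbitrary estimators and fully interactive protocols.

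## 1 INTRODUCTION

Under local differential privacy (LDP), an analyst sees only randomized versions of the observations. One value of a cumulative distribution function (CDF) can still be estimated at the root-$n$ rate. To estimate the whole curve uniformly, the same reports must serve all spatial scales. This paper computes the cost of that sharing.

Our starting point is the TreeOUE paper (Anonymous, 2026). Let $R_{n,\varepsilon}$ be the minimax expected uniform error over densities between $1/2$ and $3/2$ on $[0,1]$. For $\varepsilon\le1$ and $\rho=\tanh(\varepsilon/2)$, its Theorems 3.1 and 3.4 give

$$c\,\frac{\sqrt{\log(n\rho^2)}}{\rho\sqrt n}\le R_{n,\varepsilon}\le C\,\frac{\{\log(en)\}^{3/2}}{\rho\sqrt n}.\tag{1}$$

The upper bound uses the hierarchical reports of Cormode et al. (2019) and optimized unary encoding (OUE; Wang et al., 2017). For $D$ thresholds, Edmonds et al. (2020) place the noninteractive sample complexity between the orders $\log^2D$ and $\log^3D$. Liu et al. (2026) show that the integrated squared CDF risk has order $\log^2(n\varepsilon^2)/(n\varepsilon^2)$, even with interaction. In the central model with approximate privacy, Bairaktari et al. (2026) prove that the maximum error of $D$ prefix sums has order $\log^{3/2}D$. These results leave open the power of the logarithm in (1).

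We replace (1) by a two-term expansion with exact coefficients. The first term closes the logarithmic gap. Most of the work concerns the second term, which is smaller only by a factor of order $\log\log n/\log n$.

The error of a multiscale estimator resembles a branching Brownian motion in which time is the logarithm of frequency. With constant variance, the maximum of that process has the logarithmic correction of Bramson (1978). A decreasing variance slows the maximum further (Fang & Zeitouni, 2012; Maillard & Zeitouni, 2016). In our problem the statistician chooses the variance profile by allocating users to scales, and pays a quadratic price for unequal shares. The slowdown and its price balance exactly at the order of Bramson's term. Optimizing this balance produces $\Lambda$. We prove that no other channel, nonlinear estimator or form of interaction improves on it.

Sections 2 and 3 give the release and its guarantees. Section 4 evaluates the constant, and Section 5 concludes. The proofs are in the appendices.

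## 2 A RANDOMLY SHIFTED PRIVATE CDF RELEASE

### 2.1 POPULATION TARGET AND PROTOCOLS

The observations $X_1,\dots,X_n$ are independent with CDF $F$ on $[0,1]$. As in (1), $\mathcal F_{\rm bd}$ is the class of CDFs with density in $[1/2,3/2]$.

**Definition 2.1.** *A protocol with transcript $Z$ is $\varepsilon$-LDP if the law of $Z$ given the inputs has a density $\prod_iq_i(z,x_i)$ with respect to a fixed measure, where the $q_i$ are positive and jointly measurable, and $q_i(z,x)\le e^\varepsilon q_i(z,x')$ for almost all $x,x'$.*

This includes noninteractive and sequentially interactive protocols. It also includes blackboard protocols that revisit users and have an $\varepsilon$-private transcript. In each case, $q_i$ is the product of the conditional likelihood ratios of user $i$'s messages. Any randomness used by the analyst is part of $Z$.

Fix $\bar\varepsilon<\infty$ and $\bar f\ge3/2$, and assume $0<\varepsilon\le\bar\varepsilon$. Put

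$$\kappa=\sinh^2(\varepsilon/2),\qquad N=n\kappa,\qquad L=\tfrac12\log N,\qquad \Delta=\sqrt{L/N}.$$

Constants $c,C$ depend at most on $(\bar\varepsilon,\bar f)$. All statements hold once $N$ exceeds such a constant.

### 2.2 THE ALLOCATION CONSTANT

For $\alpha\ge0$, let $\lambda(\alpha)$ be the lowest eigenvalue of

$$-\psi''+(y^2/4+\alpha y)\psi=\lambda\psi\quad\text{in }L^2(0,\infty),\qquad\psi(0)=0.\tag{2}$$

The Rayleigh formula shows that $\lambda(\cdot)$ is concave. Define

$$\Lambda=\max_{\alpha\ge0}\{\lambda(\alpha)-3\alpha^2\},\tag{3}$$

and let $a$ be the unique maximizer.

### 2.3 REPORTS AND RECONSTRUCTION

Let $D$ be the power of two with $1\le D\Delta<2$. Put $T=\log D$, $t_0=(\log T)^2$ and $H=T+2t_0$, and define

$$r(t)=\sqrt{t(H-t)/H},\qquad\sigma(t)=1+\sqrt2\,a\,r'(t+t_0),\qquad W=\int_0^T\sigma^{-2}.\tag{4}$$

The function $\sigma$ is decreasing on $[0,T]$, and $|\sigma-1|\le C/\log T$. User $i$ places $X_i/3$ on the circle $\mathbb T=\mathbb R/\mathbb Z$ and proceeds as follows.

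1. Draw $t\in[0,T]$ with density $\sigma^{-2}/W$ and set $\ell=\lceil e^t\rceil$. Draw a uniformly rotated partition of $\mathbb T$ into $\ell$ equal arcs.
2. Release the partition and one independent bit per arc. The success probability is $1/2$ for the arc containing $X_i/3$, and $1/(1+e^\varepsilon)$ for every other arc.

Let $g_i$ equal $(e^\varepsilon-1)/2$ on arcs with bit one and $(e^{-\varepsilon}-1)/2$ on arcs with bit zero. Let $K$ be the periodic function equal to $1$ on $[0,1/3]$, to $2-3x$ on $[1/3,2/3]$, and to $0$ on $[2/3,1)$. Then $F(3x)=\mathbb EK(x-X_1/3)$ for $0\le x\le1/3$.

With $\operatorname{sinc}z=(\sin z)/z$, set

$$I_k=\kappa\,\mathbb E\big[\ell^{-1}\operatorname{sinc}^2(\pi k/\ell)\big],\qquad b_k=\min\{1,\,2-8|k|/D\}.$$

In terms of the Fourier coefficients of $K$ and $g_i$, the raw estimate is

$$\widetilde F(x)=\widehat K(0)+\frac1n\sum_{i=1}^n\ \sum_{0<|k|\le D/4}\frac{b_k\widehat K(k)\widehat g_i(k)}{I_k}\,e^{2\pi \mathrm ikx}.\tag{5}$$

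The released CDF $\widehat F(x)$ is $\max_{0\le y\le x}\widetilde F(y/3)$ clipped to $[0,1]$, with $\widehat F(1)=1$. As in Anonymous (2026), this step cannot increase the uniform error, because $F$ is nondecreasing.

## 3 ESTIMATION GUARANTEES

**Theorem 3.1 (Second-order Kolmogorov bound).** *The release of Section 2.3 is noninteractive and $\varepsilon$-LDP. For every $F$ with density at most $\bar f$,*

$$\mathbb E_F\|\widehat F-F\|_\infty\le\frac{\sqrt2}{\pi}\,\Delta\Big\{L-\Big(\frac34+\frac\Lambda2\Big)\log L+C\log\log L\Big\}.$$

The coefficient $3/4$ comes from the resolution: bias and noise per scale balance at $T=L-\frac12\log L+O(1)$, and the risk is proportional to $T^{3/2}$. The two parts of $\Lambda$ are the slowdown $\lambda(a)$ of the maximum and the allocation cost $3a^2$. Appendix B gives the proof.

The quantity $\kappa$ is familiar from optimal private frequency estimation (Ye & Barg, 2018). Averaging over grid shifts to obtain a stationary field is the device behind the modified branching random walk of Bramson & Zeitouni (2012).

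**Theorem 3.2 (Interactive lower bound).** *For every $\varepsilon$-LDP protocol and every estimator $\widehat F$,*

$$\sup_{F\in\mathcal F_{\rm bd}}\mathbb E_F\|\widehat F-F\|_\infty\ge\frac{\sqrt2}{\pi}\,\Delta\Big\{L-\Big(\frac34+\frac\Lambda2\Big)\log L-C\sqrt{\log L}\Big\}.$$

Privacy enters through a bound on the trace of an information matrix, as in Barnes et al. (2020) and Liu et al. (2026). Appendix C turns this bound into second-order information about the uniform loss in three steps:

- We select a high point of a Gaussian field in a way that works for every information matrix.
- We show that the posterior is at least as spread out as a Gaussian law, up to a negligible truncation error.
- We apply this comparison at two scales. A single Gaussian prior would lose a power of $L$ in resolution to the constraint that the density be bounded, and that loss would change the second term.

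Substituting $L=\frac12\log N$ gives the expansion.

**Corollary 3.3.** *Let $\mathcal F\supset\mathcal F_{\rm bd}$ be a class of CDFs with densities at most $\bar f$. Uniformly in $0<\varepsilon\le\bar\varepsilon$, as $N\to\infty$,*

$$\inf\sup_{F\in\mathcal F}\mathbb E_F\|\widehat F-F\|_\infty=\frac{\sqrt{\log N}}{2\pi\sqrt N}\Big\{\log N-\Big(\frac32+\Lambda\Big)\log\log N+O\big(\sqrt{\log\log N}\big)\Big\}.$$

*The infimum is over estimators and over either noninteractive or all $\varepsilon$-LDP protocols.*

## 4 NUMERICAL SIZE OF THE SECOND TERM

Problem (2) has the positive eigenfunctions $ye^{-y^2/4}$ at $\alpha=0$ and $y(y+2)e^{-(y+1)^2/4}$ at $\alpha=1/2$. Hence $\lambda(0)=3/2$ and $\lambda(1/2)=9/4$. First-order perturbation gives $\lambda'(\alpha)=\int y\psi_\alpha^2$ for the normalized ground state $\psi_\alpha$, so $\lambda'(0)=\sqrt{8/\pi}$.

A concave function lies above its chords and below its tangents. Using the chord at $\alpha=1/4$ and the tangent at zero in (3), we obtain

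$$\frac{27}{16}\le\Lambda\le\frac32+\frac2{3\pi},\qquad 0<a=\frac{\lambda'(a)}6<0.27.\tag{6}$$

Thus $3.18<\frac32+\Lambda<3.22$. In particular, $\Lambda$ strictly exceeds Bramson's coefficient $\lambda(0)=3/2$, which corresponds to equal shares.

The largest sample size in the experiments of Anonymous (2026) is $n=2^{23}$. There, with $\varepsilon=1$, the first two terms in the braces of Corollary 3.3 are about $14.6$ and $8.6$. The second term therefore fades very slowly. These figures are not a finite-sample prediction, since the constant in our remainder is not explicit.

## 5 CONCLUDING REMARKS

To second order, locally private CDF estimation is a design problem for the maximum of a log-correlated field. A noninteractive protocol solves it, and interaction changes neither coefficient.

Our remainders in the two theorems differ, and we do not identify the next term. The results concern bounded densities and bounded $\varepsilon$. They do not give the second term for CDFs that are only Hölder continuous with exponent below one.

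## A AUXILIARY RESULTS

### A.1 Variances and logarithmic sums

**Lemma A.1.** *A random variable with mean one and values in an interval $[b,e^\varepsilon b]$ has variance at most $\kappa$.*

*Proof.* Call the variable $q$. From $\mathbb E(e^\varepsilon b-q)(q-b)\ge0$ we get $\operatorname{Var}q\le(e^\varepsilon b-1)(1-b)\le(e^\varepsilon-1)^2/(4e^\varepsilon)=\kappa$. □

On $\mathbb T$, write $|x|$ for the distance to zero. For real $\ell\ge2$, the function $(1-\ell|x|)_+$ has Fourier coefficients $\ell^{-1}\operatorname{sinc}^2(\pi k/\ell)$. For $k\ge1$,

$$\ell^{-1}\operatorname{sinc}^2(\pi k/\ell)=\frac{\chi(\log\ell-\log k)}{2k},\qquad\chi(z)=2e^{-z}\operatorname{sinc}^2(\pi e^{-z}).\tag{7}$$

The function $\chi$ is a probability density on $\mathbb R$, and $\chi(z)\le2e^{-|z|}$.

**Lemma A.2.** *If $w:\mathbb R\to\mathbb R$ has compact support in $[0,\infty)$ and total variation $V$, then*

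$$\sum_{k\ge1}\frac1k\Big|\int\chi(t-\log k)w(t)\,dt-w(\log k)\Big|+\Big|\sum_{k\ge1}\frac{w(\log k)}k-\int w\Big|\le CV.$$

*Proof.* By superposition, it suffices to treat the indicator of an interval with endpoints $0$ and $b$. The $k$th term of the first sum is then at most $2k^{-1}(k^{-1}+e^{-|\log k-b|})$. The second expression is the error in a harmonic sum. □

### A.2 A Brownian martingale

From now on, $\lambda=\lambda(a)$, and $\psi$ is the positive normalized ground state of (2) at $\alpha=a$. By (6), $\int y\psi^2=6a$. Put $\omega(y)=e^{y^2/4}\psi(y)$ and $\gamma=\lambda/2-1/4$. Then

$$\tfrac12\omega''-\tfrac12y\omega'=(\tfrac12ay-\gamma)\omega,\qquad c\min(y,1)e^{-y^2}\le\omega(y)\le C\min(y,1).\tag{8}$$

For the bounds, note that $\psi'(0)>0$ and that $\psi$ is a multiple of the parabolic cylinder function $D_\nu(y+2a)$ with $\nu=\lambda+a^2-1/2$. The standard asymptotic $D_\nu(z)\sim z^\nu e^{-z^2/4}$ gives $\omega(y)\sim cy^\nu e^{-ay}$ at infinity.

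Consider any $H$ and $t_0$ with $1\le t_0<H/2$. Let $r$ be as in (4), and put $s(t)=\log\{t/(H-t)\}$. Differentiation gives

$$s'=r^{-2},\qquad r''=-\frac1{4r^3},\qquad r'^2=\frac1{4r^2}-\frac1H,\qquad\frac{r'}r+\frac1{H-t}=\frac1{2r^2}.\tag{9}$$

Integrating over $[t_0,H-t_0]$, we obtain

$$\int r'=0,\qquad\int r'^2=\tfrac12\log(H/t_0)+O(1),\qquad\int|r'|^3=O(1).\tag{10}$$

Let $Y$ be a Brownian motion on $[t_0,H-t_0]$ with $Y_{t_0}>0$. Define

$$h(t,y)=\frac{e^{-y^2/\{2(H-t)\}}}{\sqrt{H-t}}\,e^{\gamma s(t)}\,\omega\Big(\frac y{r(t)}\Big),\qquad\mathcal J_t=\frac a2\int_{t_0}^t\frac{Y}{r^3},$$

$$M_t=h(t,Y_t)\,e^{-\mathcal J_t}\,\mathbf 1\{Y>0\text{ on }[t_0,t]\}.$$

**Lemma A.3.** *The process $M$ is a bounded martingale. Suppose that $Y_{t_0}/r(t_0)$ has density $\psi^2$, and change measure by $M_{H-t_0}/M_{t_0}$. Then $Y_t=r(t)U_{s(t)}$ for a stationary positive process $U$ with marginal density $\psi^2$. For deterministic $\phi\in L^2$ and intervals $I$,*

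$$\mathbb E\int\phi\,dY=6a\int\phi r',\qquad\operatorname{Var}\int\phi\,dY\le C\int\phi^2,\qquad\operatorname{Var}\int_IU_s\,ds\le C|I|.$$

*Proof.* Equations (8) and (9) give $\partial_th+\frac12\partial_y^2h=ayh/(2r^3)$. Also, $h$ is bounded and $h(t,0)=0$. Itô's formula proves the first claim.

Under the new measure, $Y$ has drift $\partial_y\log h$. By (9), this means that

$$dY_t=\{r'U+r^{-1}(\psi'/\psi)(U)\}\,dt+d\widetilde B_t$$

for a Brownian motion $\widetilde B$. In the time $s$, the process $U$ has drift $\psi'/\psi$ and unit diffusion coefficient. It is the ground-state transform of one half of the operator in (2), and is reversible with respect to $\psi^2$.

That operator has discrete spectrum and a simple lowest eigenvalue. Hence, for $G\in L^2(\psi^2)$, the covariance of $G(U_s)$ and $G(U_{s'})$ is at most $\|G\|^2e^{-c|s-s'|}$ in absolute value. This proves the last bound. It also gives

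$$\operatorname{Var}\int\phi\,G(U)\,\frac{dt}r=\operatorname{Var}\int\phi\,r\,G(U_s)\,ds\le C\|G\|^2\int\phi^2r^2\,ds=C\|G\|^2\int\phi^2\,dt.$$

Apply this to $G(y)=y$ and $G=\psi'/\psi$, using $|r'|\le1/(2r)$. Both functions lie in $L^2(\psi^2)$, and their means are $6a$ and $0$. □

### A.3 Standard Gaussian inequalities

We use three published results. Here $\Phi$ is the standard normal CDF.

**Sudakov–Fernique with means** (Vitale, 2000). If Gaussian vectors $G,G'$ have equal means and $\operatorname{Var}(G_i-G_j)\le\operatorname{Var}(G'_i-G'_j)$ for all $i,j$, then $\mathbb E\max G_i\le\mathbb E\max G_i'$.

**Convex correlation** (Hu, 1997). If $\xi$ is a standard Gaussian vector and $\phi,\varrho$ are convex and square integrable, then

$$\operatorname{Cov}\{\phi(\xi),\varrho(\xi)\}\ge\langle\mathbb E\,\xi\phi(\xi),\mathbb E\,\xi\varrho(\xi)\rangle.\tag{11}$$

**Isoperimetry** (Bakry & Ledoux, 1996). If a probability measure $\nu$ has a log-concave density with respect to a standard Gaussian measure and $\phi$ is 1-Lipschitz, then for $t\ge0$,

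$$\Phi^{-1}(\nu\{\phi\le z+t\})\ge\Phi^{-1}(\nu\{\phi\le z\})+t.\tag{12}$$

## B PROOFS FOR UNIFORM ESTIMATION

In this appendix, $D,T,t_0,H$ are as in Section 2.3. By (10) and Taylor expansion,

$$\int_0^T\sigma=T,\qquad W\le T+3a^2\log T+C.\tag{13}$$

Define the normalized error $\mathcal E=\pi\sqrt{N/W}\,(\widetilde F-\mathbb E\widetilde F)$ on $\mathbb T$.

### B.1 Bias and covariance

**Lemma B.1.** *The release is $\varepsilon$-LDP, and $|\mathbb E\widetilde F(x)-F(3x)|\le C\Delta$ on $[0,1/3]$. The field $\mathcal E$ is a sum of $n$ centered i.i.d. fields bounded by $N^{-1/5}$. Moreover:*

*(a) $\operatorname{Var}\mathcal E(x)\le\int_0^T\sigma^2+C$.*

*(b) $\operatorname{Var}\{\mathcal E(x)-\mathcal E(x')\}\le2\int_t^T\sigma^2+C$ if $|x-x'|\le e^{-t}$ and $0\le t\le T$.*

*(c) $\operatorname{Var}\{\mathcal E(x)-\mathcal E(x')\}\le CD^2|x-x'|^2$.*

*Proof.* Let $P_0$ be the law of a report in which all bits have success probability $1/(1+e^\varepsilon)$. A user at $x\in\mathbb T$ produces a report with density $1+g(x)$ relative to $P_0$. The two values of $1+g$ have ratio $e^\varepsilon$, which proves privacy.

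Under $P_0$, given the partition, the values of $g$ on the arcs are independent. They have mean zero, variance $\kappa$ and absolute value at most $C\sqrt\kappa$. Two points share an arc with probability $(1-\ell|x-x'|)_+$, so the covariance of $g$ has Fourier coefficients $I_k$. For a user at $x$, it follows that

$$\mathbb E\,\widehat g(k)=\mathbb E_0[g(x)\widehat g(k)]=I_ke^{-2\pi\mathrm ikx}.$$

Thus $\mathbb E\widetilde F$ is a de la Vallée Poussin mean of the $C$-Lipschitz periodic function $\mathbb EK(\cdot-X_1/3)$. Jackson's theorem bounds the bias by $C/D\le C\Delta$.

For $1\le k\le D/4$, put $\iota_k=2kWI_k/\kappa$. With $\ell=\lceil e^t\rceil$,

$$\iota_k=\int_0^T\sigma(t)^{-2}\,\frac{2\ell}{\pi^2k}\sin^2(\pi k/\ell)\,dt.$$

The range $2k\le e^t\le4k$ shows that $\iota_k\ge c$. We also have $\ell\ge e^t$ and $\sin^2(\pi k/\ell)\ge\sin^2(\pi ke^{-t})-\min(1,\pi ke^{-2t})$. Therefore

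$$\iota_k\ge\int_0^T\chi(t-\log k)\,\sigma(t)^{-2}\,dt-Ck^{-1/2}.\tag{14}$$

Let $\kappa_3$ be the third $P_0$-moment of an arc value, so $|\kappa_3|\le C\kappa$. For a real function $\phi$, independence of the arc values under $P_0$ gives

$$\mathbb E_F\Big(\int g\phi\Big)^2=\mathbb E\sum_{\text{arcs }A}\Big(\int_A\phi\Big)^2\{\kappa+\kappa_3\mathbb P(X_1/3\in A)\}\le\kappa\,\mathbb E\Big[(1+C/\ell)\sum_A\Big(\int_A\phi\Big)^2\Big].$$

Given $\ell$, the mean of the last sum is $\sum_k\ell^{-1}\operatorname{sinc}^2(\pi k/\ell)|\widehat\phi(k)|^2$. For $1\le k\le D/4$, the term $C/\ell$ adds to the coefficient $I_k$ at most

$$\frac{C\kappa}W\int_0^T\min(e^{-2t},k^{-2})\,dt\le Ck^{-1/2}I_k.$$

Finally, $|\widehat K(k)|\le(1+1/k)/(2\pi k)$. Put $\theta_k=(1+Ck^{-1/2})/\iota_k$ and $\delta=|x-x'|$. Applying these bounds to (5) yields

$$\operatorname{Var}\mathcal E(x)\le\sum_{k\le D/4}\frac{\theta_k}k,\qquad\operatorname{Var}\{\mathcal E(x)-\mathcal E(x')\}\le2\sum_{k\le D/4}\frac{\theta_k}k(1-\cos2\pi k\delta).$$

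We have $\theta_k\le C$, which proves (c). By (14) and Lemma A.2, $\sum_k\{\theta_k-\sigma^2(\log k)\}_+/k\le C$. We may therefore replace $\theta_k$ by $\sigma^2(\log k)$ at bounded cost, and (a) follows from Lemma A.2.

For (b), the terms with $k\le1/\delta$ sum to $O(1)$. Over $k>1/\delta$, the cosine terms sum to $O(1)$ by Abel summation, since $\sigma^2(\log k)/k$ decreases. The remaining terms sum to at most $2\int_t^T\sigma^2+C$.

By Cauchy–Schwarz and $|\widehat K(k)|/I_k\le CW/\kappa$, one user's contribution to $\mathcal E$ is at most $C\sqrt{DW/n}\le N^{-1/5}$. □

### B.2 The maximum on a tree

Attach a standard Brownian motion $(B_t(j))_{0\le t\le T}$ to each interval $[j/D,(j+1)/D)$, as follows. If the smallest dyadic interval containing intervals $j$ and $j'$ has length $2^{-p}$, the two paths agree until time $p\log2$ and have independent increments afterwards. The paths are jointly Gaussian. Let $\zeta_j\ge0$ be identically distributed and independent of the paths, with $\mathbb Ee^{c\zeta_j^2}\le C$.

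**Lemma B.2.** *For a sufficiently large constant $C_*$, put $z_*=\sqrt2\,T-(\lambda/\sqrt2)\log T+C_*\log\log T$. Then*

$$\mathbb E\Big[\max_j\Big\{\int_0^T\sigma\,dB_t(j)+\zeta_j\Big\}-z_*\Big]_+\le C.$$

*Proof.* Fix $y\ge0$. The process $D^{-1}\sum_j\exp\{\sqrt2B_t(j)-t\}$ is a martingale with mean one. At time $t$, each path is shared by a fraction at least $e^{-t}/2$ of the indices. Doob's inequality gives

$$\mathbb P\{B_t(j)>\sqrt2\,t+y/4\text{ for some }t,j\}\le2e^{-\sqrt2y/4}.\tag{15}$$

Fix an index and set $Y_{t+t_0}=1+y/4+\sqrt2\,t-B_t$. Write $Y_*=Y_{H-t_0}$ and $\mathcal J=\mathcal J_{H-t_0}$. Integration by parts, (9) and (13) give

$$\int_0^T\sigma\,dB=\sqrt2\,T+\sigma(0)(1+y/4)-\sigma(T)Y_*-\mathcal J/\sqrt2.$$

Let $\mathcal A$ be the event that $Y\ge1$ throughout and $\int\sigma\,dB+\zeta>z_*+y$. Since $|\sigma-1|\le C/\log T$, on $\mathcal A$ we first obtain $1\le Y_*\le C(\log T+\zeta)$, and then

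$$\sqrt2\,Y_*\le\lambda\log T-\mathcal J-C_*\log\log T-y/2+C(1+\zeta).$$

Under $d\widetilde{\mathbb P}=e^{\sqrt2B_T-T}d\mathbb P$, the process $Y$ is a Brownian motion, and $D\,d\mathbb P\le e^{\sqrt2Y_*}d\widetilde{\mathbb P}$. Hence

$$D\,\mathbb P(\mathcal A)\le CT^\lambda(\log T)^{-C_*}e^{-y/2}\,\widetilde{\mathbb E}\big[e^{C\zeta-\mathcal J};\mathcal A\big].\tag{16}$$

Recall that $t_0=(\log T)^2$. By (8),

$$h(t_0,Y_{t_0})\le CT^{-1/2}(t_0/T)^\gamma,\qquad h(H-t_0,Y_*)\ge c\,t_0^{-1}(T/t_0)^\gamma e^{-C\zeta^2/t_0}\ \text{ on }\mathcal A.$$

Use the martingale of Lemma A.3 conditionally on $\zeta$. Since $1/2+2\gamma=\lambda$, the expectation in (16) is at most

$$Ct_0^{1+2\gamma}T^{-\lambda}\,\mathbb Ee^{C\zeta+C\zeta^2/t_0}\le Ct_0^{1+2\gamma}T^{-\lambda}.$$

For $C_*\ge2+4\gamma$, we conclude that $D\,\mathbb P(\mathcal A)\le Ce^{-y/2}$. Add (15) and integrate over $y$. □

### B.3 Proof of Theorem 3.1

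Take $D^2$ equally spaced points on $\mathbb T$. By Bernstein's inequality for trigonometric polynomials, $\|\mathcal E\|_\infty$ is at most $1+C/D$ times its maximum on this grid. Let $G$ be the centered Gaussian vector on the grid with the covariance of $\mathcal E$.

We compare $\mathcal E$ with $G$ by Lindeberg replacement in a smooth maximum (cf. Chernozhukov et al., 2013). Index vectors by a grid point and a sign. The function $\Psi(z)=L^{-1}\log\sum_je^{Lz_j}$ is within $O(1)$ of $\max_jz_j$. Its second-order Taylor expansion at a point $R$, with increment $z$, has remainder at most

$$CL^2e^{2L\|z\|_\infty}\|z\|_\infty\sum_jp_jz_j^2,\qquad p_j=e^{LR_j}\Big/\sum_le^{LR_l}.$$

Replace the $n$ summands one at a time by Gaussian vectors with the same covariance. At each step, $R$ is the sum of the other summands and is independent of $z$. Each coordinate of a summand has variance at most $CL/n$.

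The expected remainder is at most $CL^3N^{-1/5}/n$ for an original summand. For a Gaussian summand, Cauchy–Schwarz bounds it by $CL^4n^{-3/2}$. The total is $o(1)$, so $\mathbb E\max|\mathcal E|\le\mathbb E\max|G|+C$ on the grid.

For $x\in[j/D,(j+1)/D)$, define

$$G'(x)=\int_0^T\sigma\,dB_t(j)+C'\{\xi_j+(Dx-j)\xi_j'\},$$

where the $\xi_j,\xi'_j$ are further independent standard normal variables. For large $C'$, Lemma B.1 shows that $G'$ has variances and increment variances at least those of $G$. Here (c) applies within an interval and (b) between intervals.

Add the deterministic coordinate $z_*$ to both vectors. Sudakov–Fernique and Lemma B.2, with $\zeta_j=C'(|\xi_j|+|\xi'_j|)$, give $\mathbb E(\max G-z_*)_+\le C$. By symmetry, $\mathbb E\max|G|\le z_*+C$. Together with (13) and the bias bound, this gives

$$\mathbb E\|\widehat F-F\|_\infty\le\frac{\sqrt W(z_*+C)}{\pi\sqrt N}+C\Delta\le\frac{\sqrt{2T}}{\pi\sqrt N}\Big\{T-\frac{\lambda-3a^2}2\log T+C\log\log T\Big\}.$$

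Substitute $\lambda-3a^2=\Lambda$ and $T=L-\frac12\log L+O(1)$. □

## C PROOFS FOR THE INTERACTIVE LOWER BOUND

In this appendix, $D$ is a large odd integer and $H$ is chosen afresh. Let $\mathcal H_D$ be the space of real mean-zero functions on $\mathbb Z_D$, with inner product $D^{-1}\sum_ju_jv_j$. We identify them with step functions on $[0,1)$ and write $Su(x)=\int_0^xu$. The Fourier basis is $e_k(j)=e^{2\pi\mathrm ikj/D}$ for $0<|k|<D/2$. For a sufficiently large absolute constant $C_0$, put

$$\Gamma_D=\frac{\sqrt2}\pi\Big\{\log D-\frac\Lambda3\log\log D-C_0\sqrt{\log\log D}\Big\}^{3/2}.$$

### C.1 Selecting a high point

**Proposition C.1.** *There is a pair $(\xi,J)$, with $\xi$ standard Gaussian in $\mathcal H_D$ and $J\in\mathbb Z_D$, that has the same law as $(\xi(\cdot-1),J+1)$ and for which $m_k=\mathbb E[\widehat\xi(k)e_k(J)]$ satisfies*

$$\sum_k|m_k|\le C\sqrt D,\qquad\sum_k\Big(\frac{|m_k|}{2\pi|k|}\Big)^{2/3}\ge\Gamma_D^{2/3}.$$

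The proof uses the standard methods of a change of measure along one path and a truncated second moment (Lyons et al., 1995; Berestycki, 2017). Here we must also control the contribution of each frequency at the selected point.

*Proof.* Let $H=\lfloor\log D-(C_1+1)\sqrt{\log\log D}\rfloor$, where $C_1$ is the absolute constant from Step 1. Put $\ell(t)=De^{t-H}$. Let $B_t(x)$, for $1\le t\le H-1$ and $x\in\mathbb T$, be a centered Gaussian field with independent time increments and

$$\operatorname{Cov}\{B_t(x),B_t(x')\}=\int_1^t(1-\ell(t')|x-x'|)_+\,dt'.$$

Give each grid point $x=j/D$ an independent mark $Y_1(x)$ such that $Y_1(x)/r(1)$ has density $\psi^2$. Define $\beta>0$ by

$$\beta^2/2=1-(\lambda-6a^2)(\log H)/H.$$

By (6), $1\le\beta\le\sqrt2$. Use Section A.2 with $t_0=1$ to define

$$Y_t(x)=Y_1(x)+\beta(t-1)-B_t(x),\qquad\rho_t(x)=e^{\beta B_t(x)-\beta^2(t-1)/2}\,\frac{M_t(x)}{M_1(x)}.$$

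By Girsanov's theorem and Lemma A.3, $\rho_t(x)$ is a martingale with mean one. Under $d\mathbb Q=\rho_{H-1}(0)\,d\mathbb P$, the process $Y(0)$ has the law described in that lemma.

*Step 1: the likelihood ratio along one path.* We claim that there are numbers $w_t>0$ with

$$\sum_{t=1}^{H-1}w_t\le e^{C_1\sqrt{\log H}},\qquad\mathbb Q\{\rho_t(0)\le e^tw_t\text{ for all integers }t\}\ge\tfrac12.\tag{17}$$

Put $t_1=(\log H)^8$. For suitable absolute constants, each of the following events has $\mathbb Q$-probability at least $5/6$:

- $c\le Y_1\le C$.
- $Y_t\ge(\lambda+1)\log H$ for all integers $t\in[t_1,H-t_1]$. Since $\psi(y)\le Cy$, the failure probability is at most $C\sum_t\{(\log H)/r(t)\}^3\le C/\log H$.
- $\mathcal J_{H-t_1}\ge6a^2\log H-C\sqrt{\log H}$. Indeed, $\mathcal J_{H-t_1}=\frac a2\int U\,ds$ over an interval of length $2\log H-O(\log\log H)$, so Lemma A.3 and Chebyshev's inequality apply.

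On their intersection, (8) gives

$$\rho_t\le C\exp\{\beta^2t/2-\beta Y_t-\mathcal J_t\}\cdot\sqrt{H/(H-t)}\;e^{\gamma\{s(t)-s(1)\}}.$$

The factor after the dot is at most $Ct_1^\gamma$ for $t\le t_1$, and is always at most $H^\lambda$. So $e^{-t}\rho_t$ is at most $Ct_1^\gamma$ for $t\le t_1$, and at most $C/H$ for integers in $[t_1,H-t_1]$. For $t\ge H-t_1$, it is at most

$$CH^{-(\lambda-6a^2)}H^{-6a^2}e^{C\sqrt{\log H}}H^\lambda=Ce^{C\sqrt{\log H}}.$$

This proves (17).

*Step 2: the selection rule.* Let $Z_x=\rho_{H-1}(x)\mathbf 1\{\rho_t(x)\le e^tw_t\text{ for all integers }t\}$, and let $\overline Z$ be its average over the grid. By (17), $\mathbb EZ_x\ge1/2$.

For two grid points, let $t\le H-1$ be the first positive integer with $\ell(t)|x-x'|\ge1$. If there is none, let $t=H-1$. The increments of the two paths after time $t$ are independent, so

$$\mathbb EZ_xZ_{x'}\le\mathbb E\big[\rho_t(x)\mathbf 1\{\rho_t(x)\le e^tw_t\}\rho_t(x')\big]\le e^tw_t.$$

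Within an arc of $\lceil D/\ell(1)\rceil$ grid points, the fraction of pairs with a given $t$ is at most $Ce^{-t}$. The average of $Z_x$ over the arc thus has second moment at most $C\sum w_t$.

Choose $\lfloor\ell(1)/4\rfloor$ such arcs at mutual distance at least $1/\ell(1)$. Their averages are independent, and together they cover at least one fifth of the grid. Chernoff's bound, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives

$$\mathbb P(\overline Z<1/20)\le\exp\Big\{-c\,\ell(1)\Big/\sum w_t\Big\}\le\exp\{-ce^{\sqrt{\log H}}\}\le1/H.$$

If $\overline Z\ge1/20$, choose $J=j$ with probability proportional to $Z_{j/D}$. Otherwise choose $J$ uniformly.

Let $B=B_{H-1}$ and $\mathcal K=\{k\in\mathbb N:\ell(1)\le k\le D/e\}$. Define $t_k$ by $\ell(t_k)=k$. By stationarity and (7), the Fourier coefficients $\widehat B(k)$ on $\mathbb T$, for $k\ge1$, are independent circular complex Gaussians with

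$$2k\,\mathbb E|\widehat B(k)|^2=\int_1^{H-1}\chi(t-t_k)\,dt\le1.$$

For $k\in\mathcal K$, let $\widehat\xi(k)$ be $\sqrt{2k}\,\widehat B(k)$ plus independent circular Gaussian noise that brings its variance to one. Use independent noise alone for the other $1\le k<D/2$, and complex conjugates for negative $k$. Then $(\xi,J)$ has the required marginal and invariance. Also, $m_k$ is real by reflection symmetry and vanishes outside $\pm\mathcal K$.

*Step 3: the mean of each frequency.* For $k\in\mathcal K$, put $\mu_k=\sqrt{2k}\,m_k$ and $\eta_k=2k\operatorname{Re}\widehat B(k)$. A uniform choice of $J$ contributes zero to $m_k$. Shift invariance therefore gives

$$\mu_k=\mathbb E\big[\eta_kZ_0\mathbf 1\{\overline Z\ge1/20\}/\overline Z\big]=\mathbb E_{\mathbb Q}[\eta_kV],$$

where $V$ does not depend on $k$, $0\le V\le20$, and $1-1/H\le\mathbb E_{\mathbb Q}V\le1$.

Any variable $G$ in the Gaussian space of the field is the sum of some $\int\phi\,dB_t(0)$ and a remainder independent of the path and mark at zero. The change of measure preserves this independence and the law of the remainder. By Lemma A.3,

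$$\mathbb E_{\mathbb Q}G=\int\phi v,\qquad\operatorname{Var}_{\mathbb Q}G\le C\operatorname{Var}_{\mathbb P}G,\qquad\text{where }v=\beta-6ar'.\tag{18}$$

By (6) and (9), $v$ is monotone on $[1,H-1]$ with values in $[1/2,3]$. For $G=\eta_k$, we have $\phi(t)=\chi(t-t_k)$. Put $v_k=v(t_k)$ and write

$$\mu_k=v_k+\alpha_k+\delta_k,\qquad\delta_k=\operatorname{Cov}_{\mathbb Q}(\eta_k,V).$$

We claim that, with all sums over $\mathcal K$,

$$\max_k|\alpha_k|+\sum\frac{|\alpha_k|}k+\sum\frac{\delta_k^2}k+\Big|\sum\frac{\delta_k}k\Big|\le C.\tag{19}$$

The bounds on $\alpha_k$ follow from (18), Lemma A.2 and $\mathbb E_{\mathbb Q}V\ge1-1/H$.

Under $\mathbb P$, the $\eta_k$ are independent with variance at most $k$. Apply (18) to $G=\sum\delta_k\eta_k/k$. This gives $\sum\delta_k^2/k=\operatorname{Cov}_{\mathbb Q}(G,V)\le C(\sum\delta_k^2/k)^{1/2}$, which is the third bound.

For the last bound, $B(0)=\beta(H-2)+Y_1-Y_{H-1}$ has bounded $\mathbb Q$-variance, because $r(1)=r(H-1)\le1$. The difference $B(0)-\sum\eta_k/k$ has $\mathbb P$-variance

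$$H-2-\sum\frac1k\int_1^{H-1}\chi(t-t_k)\,dt=O(1)$$

by Lemma A.2. By (18), $\sum\eta_k/k$ has bounded $\mathbb Q$-variance. Its covariance with $V$ is $\sum\delta_k/k$, so (19) holds.

*Step 4: summation.* Cauchy–Schwarz and (19) give $\sum|m_k|\le C\sqrt D$. For $v\in[1/2,3]$ and every real $z$,

$$|z|^{2/3}\ge v^{2/3}+\tfrac23v^{-1/3}(z-v)-C(z-v)^2.$$

By (10) and Lemma A.2, $\sum(v_k-\beta)^2/k=O(\log H)$. Hence (19) implies

$$\sum v_k^{-1/3}\frac{\delta_k}k=\beta^{-1/3}\sum\frac{\delta_k}k+O(\sqrt{\log H})=O(\sqrt{\log H}).$$

It follows that $\sum|\mu_k|^{2/3}/k\ge\int_1^{H-1}v^{2/3}-C\sqrt{\log H}$. Taylor expansion and (10) give

$$\int_1^{H-1}v^{2/3}=\beta^{2/3}\{H-a^2\log H+O(1)\}=2^{1/3}\Big\{H-\frac{\lambda-3a^2}3\log H+O(1)\Big\}.$$

Finally, the second sum in the proposition equals $\pi^{-2/3}\sum_{k\in\mathcal K}|\mu_k|^{2/3}/k$. □

### C.2 Comparing the posterior with a Gaussian law

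Let $\Pi^0$ be the law of $D$ independent $N(0,\tau^2)$ variables with their average subtracted. Its precision operator on $\mathcal H_D$ is $(D/\tau^2)I$. Let $\Pi_{D,\tau}$ be $\Pi^0$ conditioned on $\|u\|_\infty\le\tau\log D$.

**Lemma C.2.** *Let $u\sim\Pi_{D,\tau}$. Suppose that its conditional law given a $\sigma$-field $\mathcal G$ is proportional to $\prod_{i=1}^n(1+\langle g_i,u\rangle)\,\Pi_{D,\tau}(du)$. Here the $g_i\in\mathcal H_D$ are $\mathcal G$-measurable and satisfy $\|g_i\|_2\,\tau\log D\le\eta\le1/2$ for a deterministic $\eta$. Let $x_j\in[j/D,(j+1)/D]$ and $z_j\in\mathbb R$ be $\mathcal G$-measurable, and put*

$$\phi(u)=\max_j\{Su(x_j)+z_j\}-\frac1D\sum_j\{Su(x_j)+z_j\}.$$

*Then*

$$\mathbb E\phi(u)\ge(1-\eta)\,\Gamma_D\Big\{\frac{D^2}{\tau^2}+\mathbb E\sum_i\|g_i\|_2^2\Big\}^{-1/2}-\frac{C\tau}D.$$

*Proof.* Condition on $\mathcal G$, and set $A=(D/\tau^2)I+(1-\eta)^{-2}\sum_ig_i\otimes g_i$. The function $\phi$ is nonnegative, convex and 2-Lipschitz for $\|\cdot\|_\infty$.

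*Step 1: a Gaussian with precision $A$.* Take $(\xi,J)$ from Proposition C.1. By invariance, $J$ is uniform and $\mathbb E[\widehat\xi(k)e_l(J)]=0$ unless $l\equiv k$ modulo $D$. Thus every linear map $R:\mathcal H_D\to\mathbb R^{\mathbb Z_D}$ satisfies

$$\mathbb E(R\xi)(J)=\sum_kR_{kk}m_k,$$

where the $R_{kk}$ are its diagonal entries in the Fourier basis.

We have $Se_k(j/D)=s_k\{e_k(j)-1\}$, where $s_k=\{D(e^{2\pi\mathrm ik/D}-1)\}^{-1}$ and $|s_k|\ge1/(2\pi|k|)$. Rotating the phases of the $\widehat\xi(k)$ preserves Proposition C.1, so we may assume $s_km_k\ge0$. Moreover, $Su(x_j)=Su(j/D)+y_ju_j/D$ for some $y_j\in[0,1]$, and $\|A^{-1/2}\|\le\tau/\sqrt D$. For every $u_0\in\mathcal H_D$, evaluating the maximum at $J$ gives

$$\mathbb E\phi(u_0+A^{-1/2}\xi)\ge\sum_k\frac{|m_k|}{2\pi|k|}(A^{-1/2})_{kk}-\frac\tau{D^{3/2}}\sum_k|m_k|\ge\frac{\Gamma_D}{\sqrt{\operatorname{tr}A}}-\frac{C\tau}D.\tag{20}$$

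The last step uses Jensen's inequality $(A^{-1/2})_{kk}\ge A_{kk}^{-1/2}$, followed by Hölder's inequality in the form

$$\sum c_kp_k^{-1/2}\ge\Big(\sum c_k^{2/3}\Big)^{3/2}\Big(\sum p_k\Big)^{-1/2},\qquad c_k\ge0,\ p_k>0.\tag{21}$$

*Step 2: an untruncated posterior.* Let $l(z)$ equal $\log(1+z)$ for $z\ge-\eta$, and continue it by its tangent line for $z<-\eta$. Define

$$\widetilde\nu(du)\propto\exp\Big\{\sum_il(\langle g_i,u\rangle)\Big\}\Pi^0(du).$$

The true posterior $\nu$ is $\widetilde\nu$ conditioned on $\|u\|_\infty\le\tau\log D$.

Let $u_0$ be the mean of $\widetilde\nu$. The function $l(z)+z^2/\{2(1-\eta)^2\}$ is convex. So the density $\varrho$ of $\widetilde\nu$ relative to $N(u_0,A^{-1})$ is log-convex, and hence convex.

Apply (11) to $\phi$ and to nonnegative convex Lipschitz functions increasing to $\varrho$. The right side tends to zero by the choice of $u_0$. Therefore $\int\phi\,d\widetilde\nu$ is at least the left side of (20).

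*Step 3: restoring the truncation.* Put $T=\log D$ and $P(z)=\widetilde\nu\{\|u\|_\infty\le\tau z\}$. Call the conditioning event good if $\nu\{\|u\|_\infty\le\tau T/2\}\ge1/2$, that is, if $P(T)\le2P(T/2)$. By Markov's inequality under the prior, this fails with probability at most $CDe^{-T^2/8}\le1/D$.

Since $l$ is concave, $\widetilde\nu$ has a log-concave density relative to $\Pi^0$. The function $\|u\|_\infty/\tau$ is 1-Lipschitz in coordinates that make $\Pi^0$ standard. Thus (12) applies to $P$.

We have $\Phi(z+1)>2\Phi(z)$ for $z\le-1$. On the good event, (12) therefore forces $P(T/2)\ge\Phi(-1)$. A second use of (12) gives $P(z)\ge\Phi(z-T/2-1)$ for $z\ge T/2$. Consequently,

$$\int\phi\,d\widetilde\nu-\int\phi\,d\nu\le4\int_{\|u\|_\infty>\tau T}\|u\|_\infty\,d\widetilde\nu\le\frac\tau D.$$

On the bad event, use $\phi\ge0$ and $\Gamma_D/\sqrt{\operatorname{tr}A}\le2\Gamma_D\tau/D$. Altogether,

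$$\mathbb E\phi(u)\ge\Gamma_D\,\mathbb E(\operatorname{tr}A)^{-1/2}-C\tau/D,$$

and Jensen's inequality completes the proof. □

### C.3 Proof of Theorem 3.2

We may clip $\widehat F$ to $[0,1]$.

*The prior.* Choose odd integers $D\sim\sqrt N/L^3$ and $D'\sim L^{5/2}/(\log L)^2$. Put $\tau=D\Delta$ and $\tau'=DD'\Delta$. Draw $u\sim\Pi_{D,\tau}$ and $v_0,\dots,v_{D-1}\sim\Pi_{D',\tau'}$ independently, and define

$$f\Big(\frac{j+y}D\Big)=(1+u_j)\{1+v_j(y)\},\qquad0\le y<1.$$

We have $\|u\|_\infty\le CL^{-3/2}$ and $\|v_j\|_\infty\le C/\log L$. Thus $f$ is a density and its CDF lies in $\mathcal F_{\rm bd}$. At $x=(j+y)/D$,

$$F(x)=x+\frac{Sv_j(y)}D+Su(\widetilde x),\qquad\widetilde x=x+\frac{Sv_j(y)}D\in\Big[\frac jD,\frac{j+1}D\Big].\tag{22}$$

*The information budget.* Given the transcript, the likelihood is $\prod_i\int q_if$. Let $f_0$ be the density obtained by setting $u=0$, and put $c_i=\int q_if_0$.

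Under $f_0$, let $1+g_i(j)$ and $V_{ij}$ be the conditional mean and variance of $q_i/c_i$ in cell $j$. The cells are equally likely under $f_0$. Lemma A.1 and the decomposition of variance give $\|g_i\|_2^2+D^{-1}\sum_jV_{ij}\le\kappa$. Hence

$$N_1+N_2\le N,\qquad N_1=\mathbb E\sum_i\|g_i\|_2^2,\qquad N_2=\frac1D\,\mathbb E\sum_{i,j}V_{ij}.\tag{23}$$

Since $\int q_if=c_i(1+\langle g_i,u\rangle)$, Lemma C.2 applies to $u$ given $(Z,v)$, with $\eta=CL^{-3/2}$.

Now condition on $Z$, $u$ and all $v_l$ with $l\ne j$. As a function of $v_j$, the same integral equals $c_{ij}(1+\langle g_{ij},v_j\rangle)$, where $c_{ij}$ is its value at $v_j=0$. The vector $g_{ij}$ is $(1+u_j)/(Dc_{ij})$ times the projection of $y\mapsto q_i((j+y)/D)$ onto $\mathcal H_{D'}$.

The squared norm of this projection is at most the Lebesgue variance of $q_i$ in the cell. All the densities involved are $1+O(1/\log L)$. It follows that

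$$D^2\|g_{ij}\|_2^2\le(1+C/\log L)V_{ij}.\tag{24}$$

In particular, Lemma C.2 applies to $v_j$ with $\eta=C/\log L$.

*Combining the two scales.* With $x=(j+y)/D$ and $y\in\{0,1/D',\dots,1-1/D'\}$, define

$$z_j=\max_y\{x-\widehat F(x)+Sv_j(y)/D\}.$$

Let $x_j$ be the point $\widetilde x$ corresponding to the first maximizer. Both $z_j$ and $x_j$ are functions of $(Z,v)$. By (22) and Lemma C.2,

$$\mathbb E\sup_x(F-\widehat F)(x)\ge\frac1D\sum_j\mathbb E\{Su(x_j)+z_j\}+\frac{(1-CL^{-3/2})\Gamma_D}{\sqrt{N_1+N/L}}-C\Delta.\tag{25}$$

Next apply Lemma C.2 to each $Dz_j$ as a function of $v_j$. Average over $j$, and use (24) and Jensen's inequality. This gives

$$\frac1D\sum_j\mathbb Ez_j\ge\frac1{DD'}\sum_{j,y}\mathbb E\Big\{x-\widehat F(x)+\frac{Sv_j(y)}D\Big\}+\frac{(1-C/\log L)\Gamma_{D'}}{\sqrt{N_2+N/L}}-C\Delta.\tag{26}$$

Within cell $j$, the function $Su$ varies by $|u_j|/D$, whose mean is at most $2\tau/D=2\Delta$. By (22), the averages remaining in (25) and (26) therefore add up to the expected average of $F-\widehat F$ over the $DD'$ grid points, up to $O(\Delta)$.

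The priors are symmetric, so the same argument applies to $\widehat F-F$, with the same $N_1$ and $N_2$. When we add the two inequalities, the grid averages cancel. Hence

$$\mathbb E\|\widehat F-F\|_\infty\ge\frac{(1-CL^{-3/2})\Gamma_D}{\sqrt{N_1+N/L}}+\frac{(1-C/\log L)\Gamma_{D'}}{\sqrt{N_2+N/L}}-C\Delta.$$

Now use (21) and (23), together with $\log\log D=\log L+o(1)$ and $\log D'=O(\log L)$. The right side is at least

$$\frac{\sqrt2}{\pi\sqrt{N(1+2/L)}}\Big\{\log(DD')-\frac\Lambda3\log L-C\sqrt{\log L}\Big\}^{3/2}-C\Delta.$$

Since $\log(DD')=L-\frac12\log L-O(\log\log L)$, this is at least

$$\frac{\sqrt2}\pi\,\Delta\Big\{L-\Big(\frac34+\frac\Lambda2\Big)\log L-C\sqrt{\log L}\Big\}.$$

The maximal risk over $\mathcal F_{\rm bd}$ is at least this Bayes risk. □
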